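# Global Convergence of Neural Stochastic Gradient Descent-Ascent in the Mean-Field Regime via Heavy-Tailed Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex-concave minimax problems over functions, with each player represented by a two-layer network in the mean-field scaling. All weights are trained by simultaneous stochastic gradient descent-ascent (SGDA) with one step size, without added noise, projection or weight decay. The known guarantee for this algorithm concerns quadratic objectives and has an error floor of order $\alpha^{-1}$, where $\alpha$ is the output scale. We prove global convergence at every fixed $\alpha$ when the hidden weights are initialized with polynomial tails and the output weights are parameterized quadratically.

If the saddle point lies in a Barron class of $k$-sparse ridge functions in dimension $d$, one pass over $T$ samples gives an averaged duality gap of $O(k^2\log^2(dT)/\sqrt T)$. This holds for every data distribution and every width above $(dT)^{O(k)}$. For instrumental variable regression with fixed $k$ in high dimension, the rate is minimax optimal up to logarithms. On instances where SGDA needs $\mathrm{polylog}(d)$ samples, kernel methods need $\Omega(d^k)$. For sufficiently heavy tails, we also show that the mean-field flow converges at rate $O(\log T/T)$, and that convergence persists with the ordinary linear output layer for strongly convex-concave objectives.

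## 1 Introduction

Instrumental variable regression, off-policy evaluation and many other estimation problems can be written as
$$\min_f\max_g\ \mathcal L(f,g),$$
where $\mathcal L$ is an expectation that is convex in the function $f$ and concave in the function $g$. A common approach represents both functions by neural networks and updates them simultaneously with stochastic gradients. In the network parameters the problem is neither convex nor concave, and the updates need not decrease any objective.

Zhu, Zhang, Wang, Yang and Chen [25] studied this algorithm for two-layer networks with output factor $\alpha/N$, where $N$ is the width. Their work raises two questions.

- Does SGDA reach the saddle point when the networks cannot be linearized?
- Is the resulting estimator statistically better than one built on fixed features?

For quadratic objectives, they bound the error of the infinite-width flow at its best time in $[0,T]$ by $O(T^{-1}+\alpha^{-1})$. Their proof keeps the parameter distribution within $O(\alpha^{-1})$ of its initial value. The bound therefore vanishes only as $\alpha\to\infty$, which is the lazy limit [8]. Their comparison with finite networks also loses a factor exponential in $T$.

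We answer both questions positively at every fixed $\alpha$, including $\alpha=1$. We keep the algorithm and change two modeling choices. The hidden weights are drawn from a law with polynomial tails instead of a Gaussian. The odd function applied to each output weight, which is bounded in [25], is $b(\beta)=\beta|\beta|/2$ or $b(\beta)=\beta$. The results are as follows.

1. **Finite networks** (Theorem 4.6). With quadratic $b$, SGDA converges globally at rate $\tilde O(T^{-1/2})$ for smooth convex-concave objectives. Any polynomial tail suffices, and the bound is uniform over all widths above a threshold.
2. **The mean-field flow** (Theorems 4.7 and 4.8). With quadratic $b$ and tail index below $2$, the flow converges at rate $O(\log T/T)$. With linear $b$ and tail index below $1/2$, it converges for strongly convex-concave objectives without any realizability assumption.
3. **Statistical consequences** (Section 5). In sparse instrumental variable regression, SGDA attains the minimax rate up to logarithms in polynomial time. Kernel methods do not attain this rate, and neither does SGDA with Gaussian hidden weights.

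All minimax guarantees concern errors averaged over time, or equivalently an iterate drawn at a uniformly random time.

The proofs compare two facts about the mean square $m_t$ of the output weights. By homogeneity, $m_t$ records the cumulative linearized payoff of the whole network, however the hidden weights move. On the other hand, a heavy-tailed initialization contains a polynomially small fraction of saturated neurons near each threshold function. With quadratic $b$, such a neuron has an output weight that is exponential in the cumulative correlation between its threshold function and the gradients. Hence $\log m_t$ bounds all these correlations. Together the two facts give a regret bound against a Barron ball, with no control on the trajectories of the other neurons.

### 1.1 Related Works

**Minimax Optimization.** Global convergence of mean-field Langevin descent-ascent is known with separated timescales [18] or with gradients averaged over the past [14]. The simultaneous dynamics is locally stable [22] but can oscillate forever [20]. Domingo-Enrich et al. [9] obtain time-averaged convergence in bilinear games when an explicit reweighting step dominates transport. We use none of these modifications. The passage from regret bounds to equilibria is classical [11].

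**Mean-field Analysis in Deep Learning.** Even for minimization, the general optimality theorems for noiseless training assume that the flow converges [7, 21]. Our argument borrows from several earlier works.

- Growth of the output weights is used in [7, 21] to exclude suboptimal limits.
- Gradient descent on squared weights behaves like exponentiated gradient [1, 15]. Chizat [6] uses this for global convergence of particle methods when the positions have a much smaller step size.
- Braun, Kohler, Langer and Walk [4] obtain dimension-free regression rates for sigmoid networks whose inner weights are so large that they barely move.
- Regret bounds follow from lower bounds on cumulative payoff, as in unconstrained online learning [19].
- Edelman et al. [10] trade width for samples on parities by using a sparse initialization.

Our contribution is to show that one fixed heavy-tailed law supplies enough saturated neurons at every horizon, and that this yields convergence in games while the rest of the network moves freely.

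**Adversarial Estimation.** Neural descent-ascent for moment equations has been analyzed in the kernel regime [17, 23]. Beyond that regime, Chen, Nitanda, Gretton and Suzuki [5] prove global convergence of a double-loop Langevin method for regularized two-stage least squares. Langevin analyses of this kind rely on log-Sobolev constants that deteriorate exponentially as the regularization vanishes. Bennett et al. [3] obtain a squared $L^2$ error of order $T^{-1/2}$ for an exactly computed minimax estimator. Corollary 5.1 reaches this rate, up to logarithms, with one pass of SGDA.

## 2 Preliminaries

Write $\mathcal X=[-1,1]^d$ and $\bar x=(x,1)$, and let $|\cdot|$ be the Euclidean norm. For a finite signed measure $r$ on $\mathcal X$, let $\langle r,f\rangle=\int f\,\mathrm dr$ and let $\|r\|_{\rm TV}=|r|(\mathcal X)$. For $v\in\mathbb R^{d+1}$, put $\chi_v(x)=\operatorname{sign}(v^\top\bar x)$.

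### 2.1 Functional Minimax Problems

An observation $\xi\sim\mathcal D$ contains points $W_1,\dots,W_J,Z_1,\dots,Z_J\in\mathcal X$, and possibly other variables. Write $f(W)=(f(W_j))_{j\le J}$ and $g(Z)=(g(Z_j))_{j\le J}$. We consider
$$\mathcal L(f,g)=\mathbb E\big[\ell(f(W),g(Z);\xi)\big],\tag{2.1}$$
where $\ell(u,v;\xi)$ is convex in $u$ and concave in $v$. The $L^2$ norms of the two players are
$$\|f\|^2=\frac1J\sum_j\mathbb Ef(W_j)^2,\qquad \|g\|^2=\frac1J\sum_j\mathbb Eg(Z_j)^2.$$

### 2.2 Examples

**Instrumental Variable Regression.** The least-norm solution of $\mathbb E[Y-f(X)\mid Z]=0$ has the Lagrangian [3]
$$\mathcal L(f,g)=\mathbb E\big[\tfrac12f(X)^2+g(Z)(Y-f(X))\big].\tag{2.2}$$

**Regularized Conditional Moment Equations.** Let $Y,c_1,\dots,c_J$ be bounded functions of $\xi$, and let all $Z_j$ equal $Z$. The objective of [25] with an $L^2$ penalty is
$$\mathcal L(f,g)=\mathbb E\Big[g(Z)\Big(Y+\sum_jc_jf(W_j)\Big)-\tfrac12g(Z)^2\Big]+\lambda\|f\|^2,\qquad\lambda>0.\tag{2.3}$$
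Policy evaluation and asset pricing have $J=2$, with $W_1=Z$ the current state and $W_2$ the next state.

### 2.3 Barron Classes

For $1\le k\le d$, let $\mathcal A_k=\{a\in\mathbb R^d:\|a\|_1\le1,\ \|a\|_0\le k\}$. For $B>0$, define $\mathcal F_k(B)$ as the uniformly closed convex hull of the functions
$$x\mapsto h(a^\top x),\qquad a\in\mathcal A_k,\quad h:[-1,1]\to[-B,B],\quad\operatorname{Lip}(h)\le B.$$
Different ridge functions may use different coordinates. The case $k=d$ imposes no sparsity and is a Barron-type class [2]. In particular, every function realizable in the sense of [25] belongs to some $\mathcal F_d(B)$. We write
$$\|r\|_*=\sup_{f\in\mathcal F_k(1)}|\langle r,f\rangle|.$$

## 3 Algorithms

**Stochastic Gradient Descent-Ascent.** Let $\sigma_w(x)=\sigma(w^\top\bar x)$. Each player is a network
$$\frac\alpha N\sum_{i=1}^Nb(\beta^i)\,\sigma_{w^i},\qquad b(\beta)=\tfrac12\beta|\beta|,\tag{3.1}$$
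with its own parameters. Only Theorem 4.8 uses $b(\beta)=\beta$ instead. All neurons are initialized independently from a law $\mu_0$, under which $\beta_0$ is uniform on $\{\pm1\}$ and independent of $w_0$.

Given the networks $f_t,g_t$ and a fresh observation $\xi_t$, the stochastic gradients in function space are the measures
$$r^f_t=\sum_j\partial_{u_j}\ell\cdot\delta_{W_j},\qquad r^g_t=-\sum_j\partial_{v_j}\ell\cdot\delta_{Z_j},$$
with derivatives evaluated at $(f_t(W),g_t(Z);\xi_t)$. SGDA uses the mean-field learning rate $N\eta$ for all parameters. With $\gamma=\eta\alpha$, each neuron is updated by
$$\beta_{t+1}=\beta_t-\gamma\,b'(\beta_t)\langle r_t,\sigma_{w_t}\rangle,\qquad w_{t+1}=w_t-\gamma\,b(\beta_t)\langle r_t,\nabla_w\sigma_{w_t}\rangle,\tag{3.2}$$
where $r_t$ is $r_t^f$ or $r_t^g$ according to the player. We write $m_t=N^{-1}\sum_i(\beta_t^i)^2$, so that $m_0=1$.

Let $\bar r^f_t,\bar r^g_t$ be the expectations of $r^f_t,r^g_t$ over $\xi_t$. Convexity and concavity give
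$$\mathcal L(f_t,g)-\mathcal L(f,g_t)\le\langle\bar r^f_t,f_t-f\rangle+\langle\bar r^g_t,g_t-g\rangle.\tag{3.3}$$
We measure convergence by
$$\mathrm{Gap}_T=\sup_{f,g\in\mathcal F_k(B)}\frac1T\sum_{t=0}^{T-1}\big[\mathcal L(f_t,g)-\mathcal L(f,g_t)\big].\tag{3.4}$$
By Jensen's inequality, this bounds the duality gap over $\mathcal F_k(B)$ of the averaged iterates.

**Mean-Field Limit.** In the infinite-width, continuous-time model, averages over neurons become integrals against $\mu_0$. Each neuron follows
$$\dot\beta_t=-\alpha\,b'(\beta_t)\langle\bar r_t,\sigma_{w_t}\rangle,\qquad\dot w_t=-\alpha\,b(\beta_t)\langle\bar r_t,\nabla_w\sigma_{w_t}\rangle.\tag{3.5}$$
Up to a constant rescaling of time, these are the characteristics of the Wasserstein descent-ascent flow in [25]. Lemma B.2 gives local existence and uniqueness. For the flow, the sum in (3.4) is replaced by $\int_0^T\mathrm dt$.

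## 4 Main Results

We state the assumptions in §4.1, treat finite networks in §4.2, and treat the flow in §4.3.

### 4.1 Assumptions

**Assumption 4.1 (Activation).** The function $\sigma$ is $C^2$ with bounded second derivative, $|\sigma|\le1$, and
$$|\sigma(u)-\operatorname{sign}(u)|\le4e^{-|u|},\qquad|\sigma'(u)|\le4e^{-|u|}.$$

Examples are $\tanh$, $\operatorname{erf}$ and the centered logistic function $\tanh(u/2)$.

**Assumption 4.2 (Objective).** The loss $\ell$ is measurable and $\mathbb E|\ell(0,0;\xi)|<\infty$. It is convex-concave in $(u,v)$, with a gradient that is Lipschitz uniformly in $\xi$, and
$$\max\{\|\nabla_u\ell\|_1,\|\nabla_v\ell\|_1\}\le L(1+\|u\|_\infty+\|v\|_\infty).$$

**Assumption 4.3 (Polynomial Tails).** The entries of $w_0$ are i.i.d. with a density $q$ such that, for some $p>0$ and $C_0\ge1$,
$$C_0^{-1}(1+|u|)^{-1-p}\le q(u)\le C_0(1+|u|)^{-1-p}.$$

This allows a Student law with any number of degrees of freedom. It also allows a Gaussian mixed with an arbitrarily small amount of such a law.

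**Assumption 4.4 (Approximate Realizability).** There are $f^\circ,g^\circ\in\mathcal F_k(B)$ and $\varepsilon\ge0$ such that $\mathcal L(f^\circ,g)-\mathcal L(f,g^\circ)\le\varepsilon$ for all bounded measurable $f,g$.

A saddle point in $\mathcal F_k(B)$ gives $\varepsilon=0$.

### 4.2 Global Convergence of SGDA

Fix $T\ge1$ and $\delta\in(0,1/2)$. For a sufficiently large constant $C_1=C_1(p,C_0,J)\ge2$, set
$$\Lambda=C_1k\log(2dT),\qquad K=1+\alpha+B\Lambda+B\log(1+8B/\alpha),\qquad\iota=\log(2/\delta).$$
The main step is a regret bound for one network driven by arbitrary gradients.

**Lemma 4.5 (Regret of a Two-Layer Network).** Suppose Assumptions 4.1 and 4.3 hold and $N\ge e^\Lambda\iota$. With probability at least $1-\delta/4$, the initialization has the following property. Let $n\le T$, and let $r_0,\dots,r_{n-1}$ be any signed measures, each supported on at most $J$ points, with $\gamma\|r_t\|_{\rm TV}\le1/(2\sqrt T)$. Then the networks $f_t$ generated by (3.2) satisfy
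$$\gamma\Big\|\sum_{t<n}r_t\Big\|_*\le\log m_n+\Lambda,\tag{4.1}$$
and, for every $f\in\mathcal F_k(B)$,
$$\gamma\sum_{t<n}\langle r_t,f_t-f\rangle+\frac\alpha8m_n\le K+\frac{\alpha\gamma^2}4\sum_{t<n}\|r_t\|_{\rm TV}^2\,m_t.\tag{4.2}$$

*Proof.* See §A.1. ∎

The property holds for all sequences simultaneously. It therefore applies when the gradients are produced by another network.

**Theorem 4.6 (Global Convergence of SGDA).** Suppose Assumptions 4.1–4.4 hold. There are absolute constants $c,C>0$ such that the following is true. Let $\alpha>0$, let $N\ge e^\Lambda\iota$, and choose
$$\eta\alpha=\min\Big\{\frac c{LK\sqrt{T\iota}},\ \frac K{\varepsilon T}\Big\},$$
where $K/0=\infty$. Then, with probability at least $1-\delta$,
$$\mathrm{Gap}_T\le3\varepsilon+CLK^2\sqrt{\frac\iota T}.$$

*Proof.* See §A.2. ∎

For fixed $\alpha,B,L,\delta$ and $\varepsilon=0$, the rate is $O(k^2\log^2(dT)/\sqrt T)$. No strong convexity is needed, and the law of the inputs is arbitrary. For fixed $k$, the required width and the running time are polynomial in $d$ and $T$. For $k=d$, the sample size remains polynomial in $d$, while the required width is exponential.

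### 4.3 Global Convergence of the Mean-Field Limit

For the flow, we replace Assumption 4.3 by a lower bound on the joint density $q$ of $w_0\in\mathbb R^{d+1}$:
$$q(w)\ge c_0(1+|w|)^{-(d+1+p)}\quad\text{for some }c_0>0.\tag{4.3}$$
It holds for the multivariate Student law with $p$ degrees of freedom, and for any mixture that gives this law positive weight. Such mixtures can be arbitrarily close in total variation to the Gaussian law of the hidden weights in [25].

**Theorem 4.7 (Convergence without an Error Floor).** Suppose Assumptions 4.1, 4.2 and 4.4 hold with $k=d$ and $\varepsilon=0$. Suppose each $W_j$ and $Z_j$ has a bounded density, and (4.3) holds with $p\in(0,2)$. For every $\alpha>0$, the flow (3.5) exists for all time, and for all sufficiently large $T$,
$$\mathrm{Gap}_T\le\frac{9(d+4)B}{(2-p)\alpha}\cdot\frac{\log T}T.$$

*Proof.* See §A.3. ∎

If $\ell$ does not depend on $v$, the flow decreases $\mathcal L$. The same bound then holds for the last-iterate excess loss $\mathcal L(f_T)-\min\mathcal L$, without assuming that the flow converges.

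The quadratic parameterization provides the rates above, but convergence does not require it.

**Theorem 4.8 (Linear Output Layer).** Let $b(\beta)=\beta$. Suppose Assumptions 4.1 and 4.2 hold, and (4.3) holds with $p\in(0,1/2)$. Suppose there are $f^*,g^*\in L^2$ and $c_*>0$ such that
$$\mathcal L(f,g^*)-\mathcal L(f^*,g)\ge c_*\big(\|f-f^*\|^2+\|g-g^*\|^2\big)\quad\text{for all }f,g\in L^2.\tag{4.4}$$
For every $\alpha>0$, the flow exists for all time, and
$$\lim_{T\to\infty}\frac1T\int_0^T\big(\|f_t-f^*\|^2+\|g_t-g^*\|^2\big)\,\mathrm dt=0.$$

*Proof.* See §A.4. ∎

Condition (4.4) holds at the saddle point of any strongly convex-concave objective. Here the data need not have a density, and the saddle point need not be representable by a network.

## 5 Applications

Unless stated otherwise, SGDA is run under Assumptions 4.1 and 4.3, with the width and step size of Theorem 4.6.

### 5.1 Application 1: Instrumental Variable Regression

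Let $\mathcal P_k(B)$ be the set of laws of $(X,Z,Y)\in\mathcal X^2\times[-2,2]$ for which some $f_0,g_0\in\mathcal F_k(B)$ satisfy
$$\mathbb E[Y-f_0(X)\mid Z]=0,\qquad f_0(X)=\mathbb E[g_0(Z)\mid X].$$
These are the realizability and source conditions of [3]. The moment equation may have several solutions, and $f_0$ is the one of least norm.

**Corollary 5.1 (Recovery of the Structural Function).** For every law in $\mathcal P_k(B)$, SGDA on (2.2) satisfies, with probability at least $1-\delta$,
$$\Big\|\frac1T\sum_{t<T}f_t-f_0\Big\|^2\le\frac1T\sum_{t<T}\|f_t-f_0\|^2\le CK^2\sqrt{\frac\iota T}.$$

*Proof.* The two conditions give $\mathcal L(f,g_0)-\mathcal L(f_0,g)=\frac12\|f-f_0\|^2$ for all $f,g$. Apply Theorem 4.6 with $L=2$ and $\varepsilon=0$. ∎

The following lower bounds use standard arguments, namely Assouad's method, dimension counting [2, 13] and rotation invariance [24]. Related minimax bounds for ridge combinations appear in [16].

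**Proposition 5.2 (Optimality and Separation).** Consider estimators $\hat f$ based on $T$ observations.

(i) If $d\ge\sqrt T$, every estimator has $\mathbb E\|\hat f-f_0\|^2\ge1/(64\sqrt T)$ for some law in $\mathcal P_1(1)$.

(ii) Suppose $\hat f$ lies in a linear space of dimension at most $T+1$, chosen without using the outcomes $Y_t$. Then $\mathbb E\|\hat f-f_0\|^2\ge1-(T+1)/\binom dk$ for some law in $\mathcal P_k(k2^{k+1})$.

(iii) Let $d\ge4$ be a power of two and let $T\le d/4$. For some law in $\mathcal P_1(1)$, SGDA on (2.2) with $w_0\sim\mathcal N(0,I)$ has $\mathbb E\|\hat f-f_0\|^2\ge1/2$. Here $\hat f$ is any iterate or the average of the iterates, and $N,\alpha,\eta,b,\sigma$ are arbitrary.

*Proof.* See §A.5. ∎

By the representer theorem, part (ii) covers kernel instrumental variable estimators with a fixed kernel. It also covers SGDA on a network linearized at initialization. For fixed $k$, these methods need $\Omega(d^k)$ samples to reach a small constant error, whereas Corollary 5.1 needs $O(\log^4d)$. In this sense SGDA provably adapts its features to the data. Part (iii) shows that Theorem 4.6 is false for Gaussian hidden weights, whatever the width.

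### 5.2 Application 2: Regularized Conditional Moment Equations

For (2.3), the operator $Af=\mathbb E[\sum_jc_jf(W_j)\mid Z]$ is bounded, and there is a unique saddle point $(f^*,g^*)$ in $L^2$. Put
$$V(f,g)=\lambda\|f-f^*\|^2+\tfrac12\|g-g^*\|^2.$$

**Corollary 5.3 (Oracle Inequality).** For any $f^\circ,g^\circ\in\mathcal F_k(B)$, let $\varepsilon=(1+\|A\|^2/\lambda)V(f^\circ,g^\circ)$. With probability at least $1-\delta$, SGDA on (2.3) satisfies
$$\frac1T\sum_{t<T}V(f_t,g_t)\le8\varepsilon+CLK^2\sqrt{\frac\iota T}.$$

*Proof.* Expanding around the saddle point and using Young's inequality,
$$\begin{aligned}\mathcal L(f,g^\circ)-\mathcal L(f^\circ,g)&=V(f,g)-V(f^\circ,g^\circ)\\&\quad+\langle g^\circ-g^*,A(f-f^*)\rangle_{L^2}-\langle g-g^*,A(f^\circ-f^*)\rangle_{L^2}\\&\ge\tfrac12V(f,g)-\varepsilon.\end{aligned}$$
Thus Assumption 4.4 holds, and the average of $V(f_t,g_t)$ is at most $2\varepsilon+2\,\mathrm{Gap}_T$. ∎

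The union of the classes $\mathcal F_d(B)$ is dense in $L^2$ by Lemma B.1. SGDA therefore reaches any prescribed accuracy for every data distribution.

The same expansion gives $\mathcal L(f,g^*)-\mathcal L(f^*,g)=V(f,g)$, so (4.4) always holds for (2.3). Under the hypotheses of Theorem 4.7, the time average of $V$ along the flow is $O(\log T/T)$ at every fixed $\alpha$. This replaces the best-time bound $O(T^{-1}+\alpha^{-1})$ of [25].

## 6 Conclusion

With a heavy-tailed initialization, simultaneous SGDA on two-layer networks solves convex-concave functional problems at any fixed output scale. For sparse instrumental variable regression, it does so in polynomial time at a nearly optimal statistical rate that kernel methods cannot reach.

The results have limits. The adaptivity we certify comes from the amplification of rare neurons. We show that the motion of the other hidden weights is harmless, but not that it helps. The width threshold has a large exponent and is not a practical prescription. We leave open last-iterate convergence in games, asymptotic convergence from Gaussian hidden weights, and objectives that are nonconvex in $f$, such as quantile instrumental variable regression.

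## A Proof of Main Results

For a finite signed measure $\rho$ and $a\in\mathcal A_k$, define
$$D_a(\rho)=\frac12|\langle\rho,1\rangle|+\frac14\int_{-1}^1|\langle\rho,\chi_{(a,-s)}\rangle|\,\mathrm ds.$$
This is an average of absolute correlations with threshold functions. Lemma B.1 shows that $\|\rho\|_*\le2\sup_{a\in\mathcal A_k}D_a(\rho)$.

### A.1 Proof of Lemma 4.5

Set
$$u_0=\max\{1,(4C_0d/p)^{1/p}\},\quad\Delta=\frac1{JT^2},\quad H=T+d+2,\quad R=\frac{H+(d+1)u_0+1}\Delta.$$
By Assumption 4.3, an entry of $w_0$ exceeds $u_0$ in absolute value with probability at most $1/(2d)$.

**Step 1: The initialization event.** A *cell* is specified by

- a set $S\subset\{1,\dots,d+1\}$ of size $k+1$ that contains $d+1$,
- integers $(y_j)_{j\in S}$ with $|y_j|\le R+1$,
- a sign $\varsigma\in\{\pm1\}$.

A neuron belongs to the cell if $\beta_0=\varsigma$, if $w_{0,j}\in[y_j,y_j+1)$ for $j\in S$, and if $|w_{0,j}|\le u_0$ for $j\notin S$. There are at most $M=2d^k(2R+3)^{k+1}$ cells. Each has probability at least
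$$\pi_0=\tfrac14\big(C_0^{-1}(R+3)^{-1-p}\big)^{k+1}.$$
Both $M$ and $1/\pi_0$ are at most $(2dT)^{C'k}$ for some $C'=C'(p,C_0,J)$. For $C_1$ large enough, we therefore have
$$N\ge8\pi_0^{-1}\log(4M/\delta),\qquad\Lambda\ge\log(2/\pi_0)+2.$$
By the Chernoff bound, every cell contains at least $N\pi_0/2$ neurons, except with probability $Me^{-N\pi_0/8}\le\delta/4$. We work on this event. The rest of the proof is deterministic.

**Step 2: Saturated neurons remain saturated.** Fix $r_0,\dots,r_{n-1}$, and let $\mathcal S$ be the union of their supports, so that $|\mathcal S|\le JT$. For $a\in\mathcal A_k$ and $|s|\le1$, call $v=(a,-s)$ *clear* if $|v^\top\bar x|\ge\Delta$ for all $x\in\mathcal S$.

Fix a clear $v$ and a sign $\varsigma$. Take a cell with this sign, with $S$ containing the support of $v$, and with $y_j=\lfloor Rv_j\rfloor$. Its neurons satisfy $\|w_0-Rv\|_1\le(d+1)u_0$. Whenever $\|w_t-w_0\|_1\le1$, such a neuron satisfies
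$$\chi_v(x)\,w_t^\top\bar x\ge R\Delta-(d+1)u_0-1=H\qquad\text{for all }x\in\mathcal S.\tag{A.1}$$

For every neuron, the output weight update is
$$\beta_{t+1}=\beta_t(1-z_t),\qquad z_t=\gamma\operatorname{sign}(\beta_t)\langle r_t,\sigma_{w_t}\rangle,\qquad|z_t|\le\frac1{2\sqrt T}.\tag{A.2}$$
Hence $\beta_t$ keeps its sign, and $|b(\beta_t)|\le\frac12(9/4)^t\le e^t/2$. When (A.1) holds, Assumption 4.1 gives
$$\|w_{t+1}-w_t\|_1\le\tfrac12\cdot\tfrac12e^t\cdot4e^{-H}(d+1)=(d+1)e^{t-H}.$$
These bounds sum over $t<T$ to at most $(d+1)e^{-d-2}\le1$. By induction, (A.1) holds for all $t\le n$.

**Step 3: Growth of the output weights.** Let $\rho=\sum_{t<n}r_t$. We use $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. By (A.1) and (A.2), every neuron of the cell satisfies
$$\log\beta_n^2\ge-2\gamma\varsigma\langle\rho,\chi_v\rangle-4Te^{-H}-\tfrac12\ge-2\gamma\varsigma\langle\rho,\chi_v\rangle-1.$$
Choose $\varsigma$ so that the first term is nonnegative. The cell contains at least a fraction $\pi_0/2$ of the neurons, so
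$$2\gamma|\langle\rho,\chi_v\rangle|\le Q:=\log m_n+\log(2/\pi_0)+1\qquad\text{for every clear }v.$$
The vector $v=(0,1)$ is clear and has $\chi_v=1$. In particular, $Q\ge0$.

For fixed $a$, the thresholds $s$ that are not clear have Lebesgue measure at most $2\Delta JT=2/T$. For those thresholds we use $\gamma|\langle\rho,\chi_v\rangle|\le T/2$. It follows that $2\gamma D_a(\rho)\le Q+1/2$ for every $a\in\mathcal A_k$. Lemma B.1 now gives (4.1).

**Step 4: The regret bound.** Square (A.2) and average over all neurons. Since $\beta^2\operatorname{sign}(\beta)=2b(\beta)$,
$$m_{t+1}\le m_t-\frac{4\gamma}\alpha\langle r_t,f_t\rangle+\gamma^2\|r_t\|_{\rm TV}^2m_t.$$
Summing over $t$ gives
$$\gamma\sum_{t<n}\langle r_t,f_t\rangle\le\frac\alpha4(1-m_n)+\frac{\alpha\gamma^2}4\sum_{t<n}\|r_t\|_{\rm TV}^2m_t.$$
For $f\in\mathcal F_k(B)$, inequality (4.1) gives $-\gamma\langle\rho,f\rangle\le B\log m_n+B\Lambda$. Finally, $\log y\le y$ implies
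$$B\log m\le\frac\alpha8m+B\log\frac{8B}\alpha\qquad\text{for all }m>0.\tag{A.3}$$
Adding these inequalities proves (4.2). ∎

### A.2 Proof of Theorem 4.6

In this proof, $C$ denotes absolute constants. Let $E_t=\frac\alpha2(m^f_t+m^g_t)$, which bounds $\|f_t\|_\infty+\|g_t\|_\infty$. Define the stopping time
$$\tau=T\wedge\min\{t:E_t>20K\}.$$
The event $\{t<\tau\}$ is determined before $\xi_t$ is drawn. On this event, both gradient measures have total variation at most $G=21LK$. The step size satisfies $\gamma G\sqrt{T\iota}\le21c$. Thus, for small $c$, Lemma 4.5 applies to both players for all $n\le\tau$, with probability at least $1-\delta/2$.

**Step 1: Sampling errors.** We treat the first player and drop the superscript. The martingale $\sum_{t<n\wedge\tau}\langle r_t-\bar r_t,f_t\rangle$ has increments bounded by $40GK$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/8$,
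$$\max_{n\le\tau}\Big|\sum_{t<n}\langle r_t-\bar r_t,f_t\rangle\Big|\le CGK\sqrt{T\iota}.\tag{A.4}$$

Next let $\nu_n=\sum_{t<n\wedge\tau}(r_t-\bar r_t)$. For a fixed function $\varphi$ with $|\varphi|\le1$ and for $\theta>0$, Hoeffding's lemma [12], applied conditionally, gives
$$\mathbb Ee^{\theta|\langle\nu_n,\varphi\rangle|}\le2e^{\theta^2G^2T/2}.$$
By Jensen's inequality, the same bound holds with $D_a(\nu_n)$ in place of $|\langle\nu_n,\varphi\rangle|$. Hence
$$\mathbb P\big(D_a(\nu_n)>y\big)\le2e^{-y^2/(2G^2T)}.$$
The set $\mathcal A_k$ has a $1/T$-net in $\ell_1$ with at most $(3dT)^k$ points. For a $1$-Lipschitz $h$, moving $a$ to the net changes $\langle\nu_n,h(a^\top\cdot)\rangle$ by at most $\|\nu_n\|_{\rm TV}/T\le2G$. Apply Lemma B.1 and a union bound over the net and over $1\le n\le T$. With probability at least $1-\delta/8$,
$$\max_{n\le T}B\|\nu_n\|_*\le CBG\sqrt{T\Lambda\iota}\le CGK\sqrt{T\iota}.\tag{A.5}$$
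The same estimates hold for the second player. All the above events hold together with probability at least $1-\delta$.

**Step 2: Removing the stopping time.** Add (4.2) for the two players, and use (3.3), (A.4) and (A.5). For all $n\le\tau$ and all $f,g\in\mathcal F_k(B)$,
$$\begin{aligned}\gamma\sum_{t<n}\big[\mathcal L(f_t,g)-\mathcal L(f,g_t)\big]+\frac{E_n}4&\le2K+10K\gamma^2G^2T+CK\gamma G\sqrt{T\iota}\\&\le3K,\end{aligned}\tag{A.6}$$
provided $c$ is small enough.

Take $n=\tau$ and $(f,g)=(f^\circ,g^\circ)$. By Assumption 4.4, the first term on the left is at least $-\gamma T\varepsilon\ge-K$. Hence $E_\tau\le16K$, which forces $\tau=T$. Now (A.6) with $n=T$ gives $\mathrm{Gap}_T\le3K/(\gamma T)$. Substituting the step size proves the theorem. ∎

### A.3 Proof of Theorem 4.7

Here $c$ and $C$ may depend on all problem parameters, but not on $T$ or on the direction $v$ below.

**Step 1: Mass near a hyperplane.** Let $X$ be any of the $W_j$ or $Z_j$. There is $\kappa<\infty$ such that
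$$\mathbb P(|v^\top\bar X|\le u)\le\kappa u\qquad\text{for all unit vectors }v=(a,a_0)\text{ and all }u>0.\tag{A.7}$$
Indeed, if $|a|\ge1/(4\sqrt d)$, the slab has volume $O(u)$ inside the cube, and the density is bounded. Otherwise $|v^\top\bar X|>1/2$ always. Integrating (A.7) gives, for $w\ne0$,
$$\mathbb Ee^{-|w^\top\bar X|}=\int_0^\infty e^{-u}\,\mathbb P(|w^\top\bar X|\le u)\,\mathrm du\le\frac\kappa{|w|}.\tag{A.8}$$

**Step 2: Slowly moving neurons.** Fix a large $T$. Let $\tau$ be the supremum of the times $t\le T$ such that the solution exists on $[0,t]$ and satisfies $m^f+m^g\le T$ there. By Assumption 4.2 and Lemma B.2, the solution extends beyond $\tau$. We treat the first player. For $t\le\tau$,
$$|\langle\bar r_t,\varphi\rangle|\le CT\sum_j\mathbb E|\varphi(W_j)|.\tag{A.9}$$

Set $\zeta=T^{-2}$ and $R=T^{(2d+8)/(2-p)}$. For a unit vector $v$ and a sign $\varsigma$, let
$$\mathcal U=\{\beta_0=\varsigma,\ |w_0-Rv|\le\zeta R\}.$$
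By (4.3), its mass satisfies $\pi:=\mu_0(\mathcal U)\ge c\,\zeta^{d+1}R^{-p}$. Since $\int_0^\tau m_t\,\mathrm dt\le T^2$, Markov's inequality gives a subset $\mathcal U'\subset\mathcal U$ of mass at least $\pi/2$ on which
$$\int_0^\tau\beta_t^2\,\mathrm dt\le2T^2/\pi.$$

Consider a neuron in $\mathcal U'$. As long as $|w_t-Rv|\le2\zeta R$, we have $|w_t|\ge R/2$. Then (A.8) and (A.9) give $|\dot w_t|\le CT\beta_t^2/R$. Its displacement during this time is at most
$$\frac{CT^3}{R\pi}\le CT^{2d+5}R^{p-1}=\frac CT\,\zeta R<\zeta R.$$
Hence $|w_t-Rv|\le2\zeta R$ throughout $[0,\tau]$.

**Step 3: Growth of the output weights.** For such a neuron, $\chi_{w_t}(x)\ne\chi_v(x)$ implies $|v^\top\bar x|\le2\zeta\sqrt{d+1}$. By Assumption 4.1 and (A.7)–(A.9),
$$|\langle\bar r_t,\sigma_{w_t}-\chi_v\rangle|\le CT(R^{-1}+\zeta)\le C/T.$$
Let $\rho_t=\int_0^t\bar r_u\,\mathrm du$. The output weight keeps its sign and satisfies $\frac{\mathrm d}{\mathrm dt}\log\beta_t^2=-2\alpha\varsigma\langle\bar r_t,\sigma_{w_t}\rangle$. Integrating in time and then over $\mathcal U'$ gives
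$$m_t\ge\frac\pi2\exp\big(-2\alpha\varsigma\langle\rho_t,\chi_v\rangle-C\big)\qquad\text{for }t\le\tau.$$
Also,
$$\log(1/\pi)\le\frac{4d+4+6p}{2-p}\log T+C.$$
Put $\Lambda_T=\frac{4(d+4)}{2-p}\log T$. Since $6p<12$, the additive constants are absorbed for large $T$. Using both signs, we get $2\alpha|\langle\rho_t,\chi_v\rangle|\le\log m_t+\Lambda_T$ for all $v$. By Lemma B.1,
$$\alpha\|\rho_t\|_*\le\log m_t+\Lambda_T\qquad\text{for }t\le\tau.\tag{A.10}$$

**Step 4: Conclusion.** Equation (3.5) gives $\dot m_t=-4\langle\bar r_t,f_t\rangle$. Combine this with (A.10) and (A.3), add the two players, and use (3.3). For all $f,g\in\mathcal F_d(B)$,
$$\alpha\int_0^\tau\big[\mathcal L(f_t,g)-\mathcal L(f,g_t)\big]\,\mathrm dt+\frac\alpha8(m^f_\tau+m^g_\tau)\le2B\Lambda_T+C.$$
At $(f^\circ,g^\circ)$ the integrand is nonnegative. Hence $m^f_\tau+m^g_\tau\le C\log T<T$, and so $\tau=T$. This proves global existence and the bound $\mathrm{Gap}_T\le(2B\Lambda_T+C)/(\alpha T)$, which implies the theorem. ∎

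### A.4 Proof of Theorem 4.8

Let $e_t^2=\|f_t-f^*\|^2+\|g_t-g^*\|^2$ and $\rho_T=\int_0^T\bar r_t\,\mathrm dt$. Assumption 4.2 and the Cauchy–Schwarz inequality give, for either player,
$$|\langle\bar r_t,\varphi\rangle|\le C(1+e_t)\|\varphi\|.\tag{A.11}$$

**Step 1: A priori bounds.** With $b(\beta)=\beta$, we have $\dot m^f_t=-2\langle\bar r^f_t,f_t\rangle$, and likewise for $g$. By (3.3) and (4.4),
$$\tfrac12(m^f_T+m^g_T)+c_*\int_0^Te_t^2\,\mathrm dt\le1-\langle\rho^f_T,f^*\rangle-\langle\rho^g_T,g^*\rangle.\tag{A.12}$$
By (A.11) and Young's inequality, the right side is at most $C(1+T)+\frac{c_*}2\int_0^Te_t^2\,\mathrm dt$. Lemma B.2 then gives global existence. For $T\ge1$ we obtain
$$m^f_T+m^g_T+\int_0^T(1+e_t)\,\mathrm dt\le CT.\tag{A.13}$$
It follows from (3.5) that every neuron satisfies $|\beta_t|\le CT$ and $|w_t-w_0|\le C_2T^2$ on $[0,T]$, for a constant $C_2\ge1$.

**Step 2: The averaged gradient vanishes on threshold functions.** We treat the first player. Let $P$ be the average of the laws of the $W_j$. Fix a unit vector $v$ with $P(v^\top\bar x=0)=0$, fix $\zeta\in(0,1)$, and put $R=C_2T^2/\zeta$.

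By (4.3), the neurons with $|w_0-Rv|\le\zeta R$ have mass at least $c_\zeta T^{-2p}$. By (A.13), one of them has $|\beta_T|\le C_\zeta T^{1/2+p}=o(T)$. This neuron satisfies $|w_t-Rv|\le2\zeta R$ on $[0,T]$, and so
$$\|\sigma_{w_t}-\chi_v\|\le4e^{-2\zeta R}+2P\big(|v^\top\bar x|\le4\zeta\sqrt{d+1}\big)^{1/2}=:\omega.$$
Integrate $\dot\beta_t=-\alpha\langle\bar r_t,\sigma_{w_t}\rangle$ and use (A.11) and (A.13). This gives
$$\alpha|\langle\rho_T,\chi_v\rangle|\le1+|\beta_T|+CT\omega,$$
with $C$ independent of $\zeta$. Divide by $T$, let $T\to\infty$, and then let $\zeta\to0$. We conclude that $\langle\rho_T,\chi_v\rangle/T\to0$.

**Step 3: Conclusion.** By (A.11) and (A.13), the functionals $\rho_T/T$ are uniformly bounded on $L^2(P)$ for $T\ge1$. By Step 2 and Lemma B.1, they converge to zero on a dense subspace, and hence on all of $L^2(P)$. The same holds for the second player. The right side of (A.12) is therefore $o(T)$. ∎

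### A.5 Proof of Proposition 5.2

**Proof of (i).** Let $X=Z$ be uniform on $\{\pm1\}^d$. Put $n=\lceil\sqrt T\rceil$ and $\kappa=1/(4\sqrt T)$. For $\omega\in\{\pm1\}^n$, let $Y\in\{\pm1\}$ have conditional mean $f_\omega(X)=\kappa\sum_{j\le n}\omega_jX_j$. Since $n\kappa\le1/2$, this law lies in $\mathcal P_1(1)$ with $f_0=g_0=f_\omega$.

If $\omega$ and $\omega'$ differ in one entry, the $\chi^2$ divergence for one observation is at most $(2\kappa)^2/(1-1/4)=1/(3T)$. The Kullback–Leibler divergence for $T$ observations is then at most $1/3$. By Pinsker's inequality, the total variation distance is below $1/2$.

Estimate $\omega_j$ by the sign of $\mathbb E_X[\hat f(X)X_j]$. For uniform $\omega$, each such estimate is wrong with probability at least $1/4$. By Bessel's inequality, each error contributes at least $\kappa^2$ to $\|\hat f-f_\omega\|^2$. The average risk is thus at least $n\kappa^2/4\ge1/(64\sqrt T)$.

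**Proof of (ii).** Let $Z$ be uniform on $\{\pm1\}^d$. Obtain $X$ by flipping each coordinate of $Z$ independently with probability $1/4$. For $|S|=k$, write $x^S=\prod_{j\in S}x_j$ and set
$$Y=X^S+\tfrac12\big(X_1-\tfrac12Z_1\big).$$
The error term is correlated with $X$ and has mean zero given $Z$. The two conditions of §5.1 hold with $f_0=x^S$ and $g_0=2^kz^S$.

On the hypercube, $x^S=h(a^\top x)$ with $a=\mathbf 1_S/k$ and $h(u)=\cos(\pi k(1-u)/2)$. This $h$ is $2k$-Lipschitz, so the law lies in $\mathcal P_k(k2^{k+1})$.

The law of $(X,Z)$ does not depend on $S$, so neither does the law of the linear space. Let $\Pi$ be the orthogonal projection onto that space. The functions $x^S$ are orthonormal, so $\sum_S\|\Pi x^S\|^2\le T+1$. Since $\|\hat f-x^S\|^2\ge1-\|\Pi x^S\|^2$, averaging over $S$ proves the claim.

**Proof of (iii).** Let $X=Z$ be uniform on the rows of the $d\times d$ Sylvester–Hadamard matrix, and let $Y=X_2$. This law lies in $\mathcal P_1(1)$ with $f_0(x)=g_0(x)=x_2$, and half of the rows carry each label.

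Condition on the data. At least $d/4$ rows of each label are unobserved, so we can form $d/4$ disjoint pairs $(x,x')$ of unobserved rows with labels $+1$ and $-1$. The reflection along $x-x'$ exchanges $x$ and $x'$ and fixes every other row.

Apply this reflection to the first $d$ coordinates of every hidden weight of the first player. This preserves the Gaussian initialization. It also commutes with (3.2), because all observed inputs are fixed. Hence $\hat f(x)$ and $\hat f(x')$ have the same conditional law, and
$$\mathbb E(\hat f(x)-1)^2+\mathbb E(\hat f(x')+1)^2\ge2.$$
Sum over the pairs and divide by $d$. ∎

## B Supporting Lemmas

**Lemma B.1 (Threshold Representation).** Let $a\in\mathcal A_k$, and let $h:[-1,1]\to[-1,1]$ be $1$-Lipschitz. For every finite signed measure $\rho$,
$$|\langle\rho,h(a^\top\cdot)\rangle|\le2D_a(\rho),$$
and consequently $\|\rho\|_*\le2\sup_{a\in\mathcal A_k}D_a(\rho)$. Moreover, for any probability measure $P$ on $\mathcal X$, both $\bigcup_B\mathcal F_d(B)$ and the span of $\{\chi_v:P(v^\top\bar x=0)=0\}$ are dense in $L^2(P)$.

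*Proof.* For $u\in[-1,1]$,
$$h(u)=\frac{h(1)+h(-1)}2+\frac12\int_{-1}^1h'(s)\operatorname{sign}(u-s)\,\mathrm ds.$$
Fubini's theorem gives the first bound. It extends to convex combinations and uniform limits, which gives the second.

The linear space $\bigcup_B\mathcal F_d(B)$ contains $\cos(y^\top x)$ and $\sin(y^\top x)$ for all $y\in\mathbb R^d$. If $\varphi\in L^2(P)$ is orthogonal to it, the measure $\varphi P$ has zero Fourier transform, so $\varphi=0$.

Now suppose $\varphi$ is orthogonal to the stated threshold functions. For each $a$, only countably many thresholds $s$ are excluded, so $D_a(\varphi P)=0$. Then $\varphi$ is orthogonal to every $\mathcal F_d(B)$, and again $\varphi=0$. ∎

**Lemma B.2 (Well-Posedness).** Suppose Assumptions 4.1 and 4.2 hold, and let $b$ be either of the two choices. The coupled system (3.5) has a unique maximal solution whose displacements $(\beta_t-\beta_0,w_t-w_0)$ are bounded functions of $(\beta_0,w_0)$, locally uniformly in time. The solution extends beyond any finite $t_1$ for which
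$$\int_0^{t_1}\big(\|\bar r^f_t\|_{\rm TV}+\|\bar r^g_t\|_{\rm TV}\big)\,\mathrm dt<\infty.$$

*Proof.* Regard the displacements of both players as elements of the Banach space of bounded Borel functions on $\{\pm1\}\times\mathbb R^{d+1}$. The functions $\sigma$ and $\sigma'$ are bounded and Lipschitz, $b$ and $b'$ are locally Lipschitz, and $\nabla\ell$ is Lipschitz. The right side of (3.5) is therefore bounded and Lipschitz on bounded subsets of this space. By the Picard–Lindelöf theorem, there is a unique solution, and it continues as long as the displacements stay bounded.

Finally,
$$|\dot\beta_t|\le\alpha(1+|\beta_t|)\|\bar r_t\|_{\rm TV},\qquad|\dot w_t|\le4\alpha\sqrt{d+1}\,|b(\beta_t)|\,\|\bar r_t\|_{\rm TV}.$$
Under the stated integrability condition, Grönwall's inequality bounds the displacements on $[0,t_1)$. ∎
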